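# Approximating Robust Fits of All Subsets via Shared Weights: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust best subset selection becomes fast when one vector of observation weights is reused in a weighted least squares fit of every candidate model. We ask how many weight vectors are needed to approximate the robust fits of all models with $k$ of $p$ predictors and no intercept. A model that can fit all but a proportion $\tau$ of the rows should receive a fit that is, up to a factor $K$, as accurate on all but a larger proportion $\zeta$. For fixed $\tau<\zeta$, with $k$ and $p/k$ tending to infinity, we construct datasets that require $(1-\tau/\zeta)^{-k+o(k)}$ weight vectors. This holds for every $K$, for weights chosen with full knowledge of the data, and even if each fit is refined by iteratively reweighted least squares. Random subsets attain the same exponent when $K$ grows faster than every power of $k$ and $\log\log p=o(k)$. For large $K$, one weight vector always suffices if $\tau<\zeta/(p+1)$, but need not suffice if $\tau>\zeta/p$. For the median absolute residual and even $p\ge4$, some datasets require $2^p/p^3$ weight vectors.

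## 1 Introduction

Best subset selection (BSS) compares regression models of each size $k$ and retains the one that fits best. To protect this comparison from outliers, each candidate can be given a high-breakdown fit, such as a least median of squares fit or an MM-estimate (Rousseeuw, 1984; Yohai, 1987; Müller and Welsh, 2005). These fits are expensive, and there are $2^p$ candidates.

A familiar shortcut is to obtain weights from the full model and then select variables by weighted least squares (WLS); see Hubert et al. (2008). Huang et al. (2026) develop this idea into Fast Approximate MM-Estimation (FAMM). They report selection performance close to that of refitting the MM-estimator, at a small fraction of the cost. Related shortcuts reuse weights across bootstrap samples (Salibian-Barrera and Van Aelst, 2008), or reuse the fitted values of one robust regression along a sparse path (Shin and Park, 2026).

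An observation can, however, be outlying in one model and regular in another. Three improvements of FAMM therefore suggest themselves. The weights could be chosen more carefully, several weight vectors could be kept, and each WLS fit could be refined by iteratively reweighted least squares (IRLS). This paper determines how much these improvements can guarantee together.

Suppose that a model can fit all but a proportion $\tau$ of the rows, and that its approximate fit may miss a proportion $\zeta>\tau$. When $k$ and $p/k$ are large, we show that about $(1-\tau/\zeta)^{-k}$ weight vectors are needed in the worst case, whatever loss of accuracy is allowed on the remaining rows. If a sufficiently large loss is allowed and $\log\log p=o(k)$, indicators of random subsets attain the same exponent on every dataset. In this regime, neither knowledge of the data nor IRLS improves the worst-case exponent.

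The closest earlier calculation is the classical count of about $(1-\tau)^{-k}$ random subsets needed to draw $k$ clean rows (Rousseeuw and Leroy, 1987). Its consequences for resampling algorithms are discussed by Hawkins and Olive (2002) and, recently, by Christidis and Salibian-Barrera (2026). That count concerns blind sampling, and places no restriction on weights computed from the data. Erickson et al. (2006) give conditional lower bounds on the time needed for one least median of squares fit. Our bound is unconditional and allows unlimited time for choosing the weights, since the obstruction comes from sharing them between models. We are not aware of an earlier lower bound on the number of shared weight vectors.

Section 2 defines the approximation problem. Section 3 states the lower bound, its converse, and the contamination threshold for one weight vector. Section 4 gives an extreme example and a consequence for model ranking, and Section 5 discusses the scope of the results. Proofs are collected in Appendix A.

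## 2 Preliminaries

A dataset consists of a design $X\in\mathbb R^{n\times p}$ and a response $y\in\mathbb R^n$. A model is a set $\alpha\subseteq\{1,\dots,p\}$, with design $X_\alpha$ and rows $x_{\alpha i}^\top$. No intercept is added, and no distributional assumption is made. Throughout, $1\le k\le p$.

### 2.1 Robust Scale of a Candidate Model

For $r\in\mathbb R^n$ and $0<\tau<1$, let $s_\tau(r)$ be the $(n-\lfloor\tau n\rfloor)$th smallest of $|r_1|,\dots,|r_n|$. Thus $s_\tau(r)\le c$ exactly when at most $\tau n$ entries exceed $c$ in absolute value. The robust scale of a model is
$$\sigma_\tau(\alpha)=\min_\beta s_\tau(y-X_\alpha\beta).$$
For $\tau=1/2$, a minimiser is a least median of squares fit.

### 2.2 Weighted Least Squares and Reweighting

A weight vector is any $v\in[0,\infty)^n$. A *$v$-fit* of $\alpha$ is a minimiser of $\sum_i v_i(y_i-x_{\alpha i}^\top\beta)^2$.

A *reweighting sequence* for $\alpha$ is a finite or infinite sequence of weight vectors $v^{(0)},v^{(1)},\dots$, each giving a unique fit, whose residuals satisfy
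$$|r^{(l)}_i|<|r^{(l)}_{i'}|\quad\Longrightarrow\quad v^{(l+1)}_i\ge v^{(l+1)}_{i'}.\tag{1}$$
This covers IRLS with any weight function that is non-increasing in the absolute residual, including Huber and bisquare weights, under any rule for updating the scale. It also covers the concentration steps of Rousseeuw and Van Driessen (2006). The update rule may change with the model and with the step.

### 2.3 Approximation Criterion

Fix $0<\tau\le\zeta<1$ and $K\ge1$. A coefficient vector $\beta$ is *adequate* for $\alpha$ if
$$s_\zeta(y-X_\alpha\beta)\le K\sigma_\tau(\alpha).\tag{2}$$
A weight vector $v$ *serves* $\alpha$ if every $v$-fit of $\alpha$ is adequate. It *reaches* $\alpha$ if it serves $\alpha$, or if some reweighting sequence started at $v$ has an adequate fit as a term or as a limit point.

For a given dataset, let $N_k$ be the least number of weight vectors such that every model of size $k$ is served by one of them. Define $\tilde N_k$ in the same way with "reached" in place of "served". Then $\tilde N_k\le N_k$. In both definitions the weights may depend on the data in any way.

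## 3 Approximating Robust Fits via Shared Weights

We state lower bounds for $\tilde N_k$ and upper bounds for $N_k$, so that each bound applies to both quantities.

### 3.1 Lower Bound

**Theorem 1.** *Let $0<\tau<\zeta<1$, $0<3\varepsilon<\tau/\zeta$, and*
$$p\ge\frac{k}{\varepsilon^2}\log\frac{11}{\varepsilon^2(1-\zeta)}.$$
*For every $K\ge1$ there are designs with $p$ predictors and arbitrarily large $n$ such that, for all responses in a non-empty open set,*
$$\tilde N_k\ge\frac12\left(1-\frac\tau\zeta+3\varepsilon\right)^{-k}.$$

In the construction, each predictor has its own contaminated cells, as in the cellwise setting of Alqallaf et al. (2009). Different models therefore have different outlying rows.

Two difficulties must be overcome. Carefully chosen weights might make the outliers cancel, and IRLS might repair a poor start. We prevent cancellation by making all outliers of a model pull the same linear combination of its coefficients to zero. We prevent repair by adding one further outlying point, which every spoiled fit matches closely and which therefore keeps a large weight. As a result, a weight vector reaches a well-fitting model only if its $k$ most heavily weighted ordinary design points are all clean for that model.

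### 3.2 Sharpness

**Theorem 2.** *Let $0<\tau<\zeta<1$, let $t>k$ be an integer, and let $K\ge3\zeta^{-1/2}\,t^{t/\{2(t-k)\}}$. For every dataset,*
$$N_k\le1+2e\sqrt t\left(1-\frac\tau\zeta\right)^{-t}\log\binom pk.$$

The weights in the proof are indicators of random subsets whose distribution does not depend on the observed values. For $t=\lceil(1+\varepsilon)k\rceil$, the required $K$ is polynomial in $k$. The two theorems identify the exponent.

**Corollary 1.** *Fix $0<\tau<\zeta<1$. Let $k\to\infty$ with $p/k\to\infty$, $\log\log p=o(k)$ and $\log K/\log k\to\infty$. With suprema taken over all datasets with $p$ predictors,*
$$\lim\frac{\log\sup\tilde N_k}{k}=\lim\frac{\log\sup N_k}{k}=\log\frac{\zeta}{\zeta-\tau}.$$

For example, with 20% contamination and fits judged by their median absolute residual, the worst-case number of weight vectors in this regime is $(5/3)^{k+o(k)}$.

### 3.3 A Single Weight Vector

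FAMM uses one weight vector. The next result locates the contamination level that the best such vector can handle, up to a factor $(p+1)/p$.

**Theorem 3.** *Let $0<\tau\le\zeta<1$.*

*(a) If $\tau<\zeta/(p+1)$ and $K\ge2/\{\zeta-(p+1)\tau\}$, then every dataset has one weight vector that serves all $2^p$ models.*

*(b) If $\tau>\zeta/(p-k+1)$, then for every $K\ge1$ there is a dataset with $\tilde N_k\ge2$.*

Taking $k=1$ in (b) places the threshold for all models between $\zeta/(p+1)$ and $\zeta/p$. Part (a) is a short consequence of the leverage-bounding weights of Cohen et al. (2015), applied to $[X,y]$. These are not the weights used by FAMM. The order $1/p$ recalls the breakdown bound for generalised M-estimators (Maronna et al., 1979), but part (b) applies to weights of any form.

## 4 Examples

### 4.1 Almost One Weight Vector per Model

When the exact and approximate fits are both judged by the median absolute residual, sharing may save only a polynomial factor.

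**Theorem 4.** *Let $\tau=\zeta=1/2$ and $p=2k+2$, and let $n$ be any positive multiple of $p+1$. For every $K\ge1$ there is an $n\times p$ design such that, for all responses in a non-empty open set,*
$$\tilde N_k\ge\binom pk\Big/\binom{k+2}2\ge\frac{2^p}{p^3}.$$

The first bound gives at least 38 weight vectors for $p=12$, at least 3054 for $p=20$, and more than $3.7\times10^{11}$ for $p=50$.

### 4.2 Model Ranking

Weights tailored to the best model need only serve that model. The weights of FAMM, however, do not depend on the candidate set. For such weights, a model that is not reached can lead to a wrong selection between just two candidates.

**Corollary 2.** *The datasets in Theorems 1 and 4 can be chosen, and extended by $k$ predictors forming a model $\alpha'$, so that the following holds. For every family with fewer weight vectors than the stated bound, there is a model $\alpha$ of size $k$ such that*

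*(a) $\sigma_\tau(\alpha')>K\sigma_\tau(\alpha)$;*

*(b) every unique WLS fit of $\alpha'$ has a smaller value of $s_\zeta$ than every fit of $\alpha$ in a reweighting sequence started from the family.*

Ranking the approximate fits by $s_\zeta$ thus prefers a model whose robust scale is more than $K$ times larger. The two models have equal size, so a penalty on size does not change the choice.

## 5 Conclusion

On arbitrary designs, one well-chosen weight vector approximates all robust fits only up to a contamination proportion of order $1/p$. At a fixed proportion, and for large $k$ and $p/k$, exponentially many vectors can be necessary, even when IRLS is run separately in each model. Corollary 1 gives the exact exponent under its growth conditions.

These are worst-case statements. Our designs are badly conditioned, they use repeated rows when $n$ is large, and those in Theorem 1 contain zero rows. They do not contradict the simulations of Huang et al. (2026), and they do not address consistency under a fixed distribution. They show that a guarantee for a small family of shared weights, holding over all subsets at a fixed contamination level, must restrict the data. We have not determined the exponent when $K$ stays bounded, nor when the condition number of the design is bounded.

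## Appendix A Theoretical Results

### A.1 The Construction

All lower bounds follow from one lemma, which realises any prescribed pattern of contaminated cells.

**Lemma 1.** *Let $L,R,n$ be positive integers with $n\ge R(L+1)$ and $R(L-k)>\zeta n$. Let $O_1,\dots,O_p\subseteq\{1,\dots,L\}$, and write $O_\alpha=\bigcup_{j\in\alpha}O_j$. There are $X\in\mathbb R^{n\times p}$, $y^0\in\mathbb R^n$ and $c,\omega_0>0$ with the following property. Suppose that $\|y-y^0\|_\infty\le\omega\le\omega_0$. Then each weight vector $v$ determines a $k$-set $T(v)\subseteq\{1,\dots,L\}$ such that, for every model $\alpha$ of size $k$:*

*(a) If $R(|O_\alpha|+1)\le\tau n$, then $\sigma_\tau(\alpha)\le\omega$.*

*(b) If $T(v)$ meets $O_\alpha$, then every fit in every reweighting sequence for $\alpha$ started at $v$ has $s_\zeta>c$. If in addition the $v$-fit is not unique, then some $v$-fit has $s_\zeta>c$.*

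We always apply the lemma with $0<\omega<c/K$. Since $s_\zeta$ is continuous, (a) and (b) then give
$$R(|O_\alpha|+1)\le\tau n\ \text{ and }\ v\text{ reaches }\alpha\quad\Longrightarrow\quad T(v)\cap O_\alpha=\emptyset.\tag{3}$$

*Proof.* **Step 1: the design.** We first define $L+1$ rows, called *types* and indexed by $0,\dots,L$. Let $P$ be the $(L+1)\times(k-1)$ matrix whose row $0$ is zero and whose row $i\ge1$ is $(1,i,\dots,i^{k-2})$. Denote its columns by $P_0,\dots,P_{k-2}$. For $k=1$ there are no such columns, and empty determinants and products equal one. Put $h_0=0$ and $h_i=i^{k-1}$ for $i\ge1$, and let $e_0$ be the indicator of type $0$.

Let $u_j\in\mathbb R^{L+1}$ be supported on $O_j$, and let $M$ be large; both are chosen below. Predictor $j$ is
$$\sum_{l=0}^{k-2}j^lP_l+M^{-3}j^{k-1}(h+Me_0)+M^{-1}u_j,\tag{4}$$
and the response is $h$. The dataset $(X,y^0)$ has $R$ copies of each type, followed by $n-R(L+1)$ zero rows.

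Fix $\alpha$ of size $k$. The Vandermonde matrix on the nodes $j\in\alpha$ is invertible, so there is a basis $\lambda^{(0)},\dots,\lambda^{(k-1)}$ of $\mathbb R^\alpha$ with
$$\sum_{j\in\alpha}\lambda^{(l)}_jj^{l'}=\mathbf 1\{l=l'\},\qquad0\le l,l'\le k-1.$$
Here $\lambda_j^{(k-1)}=\prod_{j'\in\alpha\setminus\{j\}}(j-j')^{-1}\ne0$. Combine the columns (4) with coefficients $\lambda^{(0)},\dots,\lambda^{(k-2)}$ and $M^3\lambda^{(k-1)}$. After this invertible change of coefficients, the design of $\alpha$ on the types is $[\tilde P,z]$, where
$$\tilde P=P+M^{-1}F,\qquad z=h+Me_0+M^2d,\qquad d=\sum_{j\in\alpha}\lambda_j^{(k-1)}u_j.$$
Both $F$ and $d$ vanish outside the rows $O_\alpha$, and neither depends on $M$.

Call a type *clean* if it lies in $\{1,\dots,L\}\setminus O_\alpha$. Call a set of types clean if all its members are, and *unclean* otherwise. The fitted vector $z$ equals $h$ on clean types, and the zero rows have absolute residuals at most $\omega$. This proves (a).

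**Step 2: the minors.** Choose the $u_j$ so that
$$\det[P,d]_T\ne0,\qquad\det[P,d,h]_U\ne0\tag{5}$$
for every $\alpha$, and for all $k$-sets $T$ and $(k+1)$-sets $U$ in $\{1,\dots,L\}$ that meet $O_\alpha$. Subscripts select rows. Each determinant is a linear form in the free entries of the $u_j$. If $j\in\alpha$ and $i\in O_j$ is a selected row, the coefficient of the $i$th entry of $u_j$ is $\pm\lambda_j^{(k-1)}$ times a non-zero Vandermonde determinant. Thus (5) excludes only finitely many hyperplanes.

In what follows, constants may depend on $k,p,L$ and the $u_j$, but not on $M$, $\alpha$, the weights or the response. For $\|\bar y-h\|_\infty\le1/M$ and a $k$-set $T$ of types, put
$$\Delta_T=\det[\tilde P,z]_T,\qquad\Gamma_T=\det[\tilde P,\bar y]_T.$$
As $M\to\infty$, there are three cases.

- If $T$ is clean, then $\Delta_T=\det[P,h]_T\ne0$ and $\Gamma_T=O(1)$.
- If $0\in T$, then $\Delta_T=\pm M\det\tilde P_{T\setminus\{0\}}$ and $\Gamma_T=\pm\bar y_0\det\tilde P_{T\setminus\{0\}}$. The last determinant has a non-zero limit, and $|\bar y_0|\le1/M$.
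- Otherwise, $\Delta_T=M^2\{\det[P,d]_T+O(1/M)\}$ and $\Gamma_T=O(1)$.

Hence, for large $M$, every $\Delta_T$ is non-zero, $|\Delta_T\Gamma_T|\le C$ for clean $T$, and
$$|\Delta_T|\ge M/C,\qquad|\Gamma_T|\le CM^{-2}|\Delta_T|\qquad\text{for unclean }T.\tag{6}$$
For large $M$ we also have
$$\det[\tilde P,z,h]_U\ne0\qquad\text{for every unclean }(k+1)\text{-set }U.\tag{7}$$
Indeed, this determinant equals $\pm M\det[\tilde P,h]_{U\setminus\{0\}}$ if $0\in U$, and $M^2\{\det[P,d,h]_U+O(1/M)\}$ otherwise.

**Step 3: the weighted fit.** Let $\omega\le1/M$. Given $v$, let $\bar v_i$ be the total weight of type $i$, and let $\bar y_i$ be its weighted mean response, with $\bar y_i=h_i$ if $\bar v_i=0$. The $v$-fits are exactly the WLS fits on the types with weights $\bar v$ and response $\bar y$. The fit is unique exactly when at least $k$ types have positive weight.

Write $\bar v_T=\prod_{i\in T}\bar v_i$. For a unique fit, Cramer's rule and the Cauchy–Binet formula give the coefficient of $z$ as
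$$\theta=\frac{\sum_T\bar v_T\Delta_T\Gamma_T}{\sum_T\bar v_T\Delta_T^2}.\tag{8}$$
This is Jacobi's representation of a least squares fit as a convex combination of fits through $k$ points; see Ben-Tal and Teboulle (1990).

Call $v$ *trapped* if its fit is unique and $\max_T\bar v_T$ is attained at an unclean $T$. Suppose that $v$ is trapped. By (6), the unclean sets contribute at most $CM^{-2}$ to $|\theta|$. The denominator of (8) is at least $C^{-2}M^2\max_T\bar v_T$, so the clean sets contribute at most $\binom LkC^3M^{-2}$. Thus $|\theta|\le C_1M^{-2}$ for a constant $C_1$. We now fix $M$ so large that Step 2 applies and $(C_1+2)/M<1/(2k)$. In particular, $|\theta|\le1/2$.

Let $r^0$ be $h$ minus the fitted vector on the types. The residual of each row of type $i$ is within $\omega$ of $r_i^0$. For type $0$,
$$|r_0^0|=M|\theta|\le C_1/M.\tag{9}$$
On clean types, $r^0_i$ equals $(1-\theta)i^{k-1}$ plus a polynomial in $i$ of degree at most $k-2$. For a clean $k$-set $T$, the divided difference is therefore
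$$\sum_{i\in T}\frac{r_i^0}{\prod_{i'\in T\setminus\{i\}}(i-i')}=1-\theta\ge\frac12.$$
The denominators are non-zero integers. It follows that
$$\text{every clean }k\text{-set contains a type }i\text{ with }|r_i^0|\ge1/(2k).\tag{10}$$

**Step 4: trapped weights stay trapped.** Let $v'$ follow a trapped $v$ in a reweighting sequence. Take a clean $k$-set $T$ and a type $i\in T$ as in (10). Rows of type $0$ have absolute residuals at most $(C_1+1)/M$, by (9). Rows of type $i$ have absolute residuals at least $1/(2k)-1/M$, which is larger. Both types have $R$ rows, so (1) gives $\bar v'_0\ge\bar v'_i$.

Replacing $i$ by $0$ in $T$ thus gives an unclean set whose weight product is at least $\bar v'_T$. The $v'$-fit is unique by the definition of a reweighting sequence, so $v'$ is trapped.

**Step 5: trapped fits are poor.** For each unclean $(k+1)$-set $U$, (7) shows that $h_U$ has positive distance, in the maximum norm, from the column space of $[\tilde P,z]_U$. Choose $c>0$ so that $2c$ is smaller than $1/(2k)$ and smaller than all these distances, over all $\alpha$ and $U$. Put $\omega_0=\min(c,1/M)$.

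For a trapped fit, every $(k+1)$-set contains a type with $|r_i^0|>2c$. This follows from (10) for clean sets and from the choice of $c$ for unclean sets. Hence at least $R(L+1-k)>\zeta n$ rows have absolute residuals above $c$, and $s_\zeta>c$.

Finally, let $T(v)$ consist of the $k$ types in $\{1,\dots,L\}$ with the largest $\bar v_i$, with ties broken by index. This set does not depend on $\alpha$. If it meets $O_\alpha$, it is unclean, and $\bar v_{T(v)}\ge\bar v_T$ for every clean $T$. When the $v$-fit is unique, $v$ is therefore trapped, and so are all later weights by Step 4.

When the $v$-fit is not unique, no reweighting sequence starts at $v$, and the $v$-fits contain a line. Since every $\Delta_T$ is non-zero, the fitted values are constant along this line on at most $k-1$ types. A sufficiently distant point of the line has $s_\zeta>c$. This proves (b). $\square$

### A.2 Theorem 1

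Put
$$a=1-\frac\tau\zeta,\qquad L=\left\lceil\frac{3k}{\varepsilon^2(1-\zeta)}\right\rceil,\qquad A=\frac{11}{\varepsilon^2(1-\zeta)}.$$
Then $\binom Lk\le(eL/k)^k\le A^k$. Place each $i\in\{1,\dots,L\}$ in each $O_j$ independently with probability $1-(a+2\varepsilon)^{1/k}$.

Call a model of size $k$ *good* if $|O_\alpha|\le(\tau/\zeta-\varepsilon)L$. The count $L-|O_\alpha|$ is binomial with parameters $L$ and $a+2\varepsilon$. By Hoeffding's inequality, a given model fails to be good with probability at most $e^{-2\varepsilon^2L}\le e^{-6}$. By Markov's inequality, at least half of the models are good with probability at least $1-2e^{-6}$.

For a fixed $k$-set $T\subseteq\{1,\dots,L\}$, the number of $j$ with $O_j\cap T=\emptyset$ is binomial with parameters $p$ and $a+2\varepsilon$. The probability that it exceeds $(a+3\varepsilon)p$ for some $T$ is at most $A^ke^{-2\varepsilon^2p}\le A^{-k}\le1/11$.

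We can therefore fix a pattern in which at least half of the models are good, while each $T$ is disjoint from $O_\alpha$ for at most
$$\binom{\lfloor(a+3\varepsilon)p\rfloor}k\le(a+3\varepsilon)^k\binom pk\tag{11}$$
models.

Let $n_1=\lceil(L-k)/\zeta\rceil-1$ and $n=Rn_1$, for any $R\ge1$. Then $\zeta n_1<L-k$. Since $(1-\zeta)L\ge k+2$, we also have $n_1\ge L+1$, so Lemma 1 applies. Since $\varepsilon L\ge k+2$, every good model satisfies
$$\tau n_1\ge(\tau/\zeta)L-k-1\ge|O_\alpha|+1.$$
By (3) and (11), one weight vector reaches at most $(a+3\varepsilon)^k\binom pk$ good models. There are at least $\frac12\binom pk$ good models, and the bound follows for every $y$ with $\|y-y^0\|_\infty<\omega$. $\square$

### A.3 Theorem 2 and Corollary 1

Let $\nu=\lfloor\tau n\rfloor$, $\nu'=\lfloor\zeta n\rfloor$ and $q=t/(\nu'+t)$. Form $S$ by including each row independently with probability $q$. We show that the indicator of $S$ serves any fixed model $\alpha$ of size $k$ with probability at least
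$$\pi_0=\frac{(1-\tau/\zeta)^t}{2e\sqrt t}.\tag{12}$$
The theorem then follows from a union bound: for $N=1+\lfloor\pi_0^{-1}\log\binom pk\rfloor$ independent subsets, some model is left unserved with probability at most $\binom pke^{-N\pi_0}<1$.

The binomial count used below also arises for sampled linear and convex programs (Clarkson, 1993; Campi and Garatti, 2008). We obtain it for least squares by combining the pivoting rule of Businger and Golub (1965) with the largest-leverage rule of Wynn (1970).

Write $x_i=x_{\alpha i}$ and $\sigma=\sigma_\tau(\alpha)$. Choose $\beta^*$ and a set $I$ of $n-\nu$ rows such that $|y_i-x_i^\top\beta^*|\le\sigma$ on $I$. We examine rows of $I$ one at a time. An examined row is *accepted* if it lies in $S$, and *discarded* otherwise.

**First phase.** While some unexamined row of $I$ lies outside the span of the accepted rows, examine one that is farthest from this span. Let $z_1,\dots,z_d$ be the rows accepted in this phase, so that $d\le k$. If $d=0$, all unexamined rows of $I$ are zero and we stop.

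Otherwise, let $a_l$ be the component of $z_l$ orthogonal to $z_1,\dots,z_{l-1}$, and define
$$\phi(x)=\left(x^\top a_l/\|a_l\|_2^2\right)_{l=1}^d.$$
Every accepted or unexamined row $x$ of $I$ satisfies $x=\sum_l\phi_l(x)a_l$. It also satisfies $\|\phi(x)\|_\infty\le1$. Indeed, when $z_l$ was chosen, either $x$ had already been accepted, so that $\phi_l(x)=0$, or its distance from the current span was at most $\|a_l\|_2$.

The vectors $\phi(z_1),\dots,\phi(z_d)$ form a triangular matrix with unit diagonal. Hence $G=\sum\phi(x)\phi(x)^\top$, summed over the accepted rows, has determinant one.

**Second phase.** Repeatedly examine a remaining row of $I$ with the largest leverage $\phi(x)^\top G^{-1}\phi(x)$, and update $G$ after each acceptance. Stop after $t-k$ further acceptances, or when no row remains.

Suppose that a row remains at the end, with final leverage $\ell$. Leverages only decrease as $G$ grows, so each of the $t-k$ acceptances multiplied $\det G$ by at least $1+\ell$. At most $t$ rows were accepted in total, each with $\|\phi(x)\|_2^2\le d$. Therefore
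$$(1+\ell)^{t-k}\le\det G\le\{\operatorname{trace}(G)/d\}^d\le t^k.$$
By the Cauchy–Schwarz inequality, every unexamined row of $I$ satisfies
$$(x_i^\top b)^2\le t^{k/(t-k)}\sum_{i'\in S}(x_{i'}^\top b)^2\qquad\text{for all }b\in\mathbb R^k.\tag{13}$$
This inequality also holds for accepted rows and for zero rows. It thus holds for every row of $I$ that was not discarded.

**Probability of few discards.** Let $E$ be the event that $S\subseteq I$ and at most $\nu'-\nu$ rows are discarded. The successive outcomes of the examination are independent Bernoulli trials with success probability $q$. Extend them by further independent trials after the process stops.

The process stops no later than the $t$th success. If exactly $t$ of the first $\nu'-\nu+t$ trials succeed, there are therefore at most $\nu'-\nu$ discards. Rows outside $I$ are sampled independently of these trials, so
$$\mathbb P(E)\ge\binom{\nu'-\nu+t}tq^t(1-q)^{\nu'}=\prod_{i=1}^t\left(1-\frac{\nu}{\nu'+i}\right)\cdot\binom{\nu'+t}tq^t(1-q)^{\nu'}.$$
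The product over $i$ is at least $(1-\tau/\zeta)^t$, because $\nu\le\tau n$ and $\nu'+i>\zeta n$. The remaining factor equals $f_tf_{\nu'}/f_{\nu'+t}$, where $f_i=i^ie^{-i}/i!$ and $f_0=1$. The sequence $f_i$ decreases and $f_t\ge1/(e\sqrt t)$. Thus $\mathbb P(E)\ge2\pi_0$.

**Accuracy of the fit.** Given the outcomes of the examination and of the rows outside $I$, each unexamined row of $I$ still lies in $S$ with probability $q$. Hence $\mathbb E(|S|\mid E)\le t+qn\le2t/\zeta$. By Markov's inequality, $E$ and $|S|\le4t/\zeta$ hold together with probability at least $\pi_0$.

On this event, let $\hat\beta$ be any least squares fit on $S$, and put $b=\hat\beta-\beta^*$. The vector $(x_i^\top b)_{i\in S}$ is an orthogonal projection of $(y_i-x_i^\top\beta^*)_{i\in S}$, so its squared norm is at most $4t\sigma^2/\zeta$. By (13), every row of $I$ that was not discarded satisfies
$$|y_i-x_i^\top\hat\beta|\le\sigma+2\sigma\zeta^{-1/2}t^{t/\{2(t-k)\}}\le K\sigma.$$
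There are at most $\nu'\le\zeta n$ other rows. Thus $\hat\beta$ is adequate, which proves (12) and Theorem 2.

For Corollary 1, fix a small $\varepsilon>0$. For large $k$, Theorem 1 applies, and Theorem 2 applies with $t=\lceil(1+\varepsilon)k\rceil$. Moreover, $\log\log\binom pk\le\log k+\log\log p=o(k)$. Take logarithms, divide by $k$, let $k\to\infty$, and then let $\varepsilon\to0$. $\square$

### A.4 Theorem 3

For (a), we use Lemma 1 of Cohen et al. (2015). It states that, for every $A\in\mathbb R^{n\times d}$ and $\lambda>0$, there is a diagonal matrix $D$ with entries in $[0,1]$, at most $d/\lambda$ of whose diagonal entries differ from one, such that every row of $DA$ has leverage at most $\lambda$. Leverages are the diagonal entries of the orthogonal projection onto the column space.

Put $g=\zeta-(p+1)\tau$ and $\gamma=(\zeta-g/2)/(p+1)$. Apply the result with $A=[X,y]$ and $\lambda=1/(\gamma n)$, and set $v_i=D_{ii}^2$. At most $(\zeta-g/2)n$ weights differ from one. Every residual vector $r$ of every model lies in the column space of $A$, so
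$$v_ir_i^2\le\frac1{\gamma n}\sum_{i'}v_{i'}r_{i'}^2.$$

Let $r^*$ be a residual vector attaining $\sigma=\sigma_\tau(\alpha)$, and let $Q=\sum_iv_i(r_i^*)^2$. At most $\tau n$ entries of $r^*$ exceed $\sigma$ in absolute value, so $Q\le n\sigma^2+(\tau/\gamma)Q$. Since $1-\tau/\gamma=(g/2)/(\zeta-g/2)\ge g/2$, we obtain $Q\le2n\sigma^2/g$.

Every $v$-fit of $\alpha$ has weighted residual sum of squares at most $Q$. The number of rows with weight one and absolute residual above $K\sigma$ is thus at most $2n/(gK^2)\le gn/2$, and is zero if $\sigma=0$. Adding the rows whose weight differs from one gives at most $\zeta n$ rows, so the fit is adequate.

For (b), let $J=p-k+1$, $L=JB$ and $R=1$. Take $O_j=\emptyset$ for $j<k$, and let $O_k,\dots,O_p$ partition $\{1,\dots,L\}$ into blocks of size $B$. Since $J/\zeta>\max(J,1/\tau)$, for large $B$ there is an integer $n$ with
$$\max\{L+1,(B+1)/\tau\}\le n<(L-k)/\zeta.$$
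Apply Lemma 1. For any $v$, the set $T(v)$ meets some block $O_j$. The model $\alpha=\{1,\dots,k-1,j\}$ has $|O_\alpha|+1=B+1\le\tau n$, so $v$ does not reach it, by (3). $\square$

### A.5 Theorem 4 and Corollary 2

Apply Lemma 1 with $L=p=2k+2$, $O_j=\{j\}$ and $n=R(2k+3)$. Then $O_\alpha=\alpha$, and
$$R(|O_\alpha|+1)=R(k+1)<n/2<R(k+2)=R(L-k).$$
By (3), a weight vector reaches only models of size $k$ that are disjoint from $T(v)$. There are $\binom{p-k}k=\binom{k+2}2$ of these. Finally,
$$\binom pk\Big/\binom{k+2}2=\frac{2}{(k+2)^2}\binom p{p/2}\ge\frac{8\cdot2^p}{(p+1)(p+2)^2}\ge\frac{2^p}{p^3}.$$
This proves Theorem 4.

For Corollary 2, use the notation of Appendix A.1. Put $g_0=0$ and $g_i=i^k$ for $i\ge1$. Append the $k$ columns $[P,h+\eta g]$, repeated and padded with zeros as before, and call this model $\alpha'$.

For small $\eta>0$, its $k\times k$ minors on the types $1,\dots,L$ are bounded away from zero. Each fit to $\bar y$ through $k$ such types is within $O(\eta+\omega)$ of $(0,\dots,0,1)^\top$. By Jacobi's representation, so is every unique WLS fit, uniformly over the weights. Fix $\eta$ so small that, whenever $\omega\le\eta$, all residuals of these fits are smaller than $c$ in absolute value.

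For each $(k+1)$-set $U\subseteq\{1,\dots,L\}$, the determinant $\det[P,h+\eta g,h]_U$ is $\pm\eta$ times a non-zero Vandermonde determinant. As in Step 5, there is $c'>0$ such that every fitted vector of $\alpha'$ differs from $h$ by more than $2c'$ on at least $L-k$ types. Reduce $\omega$ so that $\omega\le\min(\eta,c'/K)$. Since $R(L-k)>\zeta n\ge\tau n$, we obtain $\sigma_\tau(\alpha')>c'\ge K\omega$.

Now take a family with fewer vectors than the bound in Theorem 1 or Theorem 4. The counting argument for that theorem gives a model $\alpha$ with $\sigma_\tau(\alpha)\le\omega$ such that $O_\alpha$ meets $T(v)$ for every $v$ in the family. This proves (a). By Lemma 1(b), every fit of $\alpha$ in a reweighting sequence started from the family has $s_\zeta>c$, which proves (b). $\square$
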